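\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The Lower Fr\'echet Bound under Orthounimodality: Existence, Geometry and Worst-Case Exceedance Probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how negatively dependent risks with given marginals can be when their joint density is orthounimodal (OU), that is, non-increasing in every coordinate. For two risks, we prove that a single OU coupling always has the smallest distribution function at every point. It therefore maximizes the probability that at least one threshold is exceeded, for all thresholds at once. Its distribution function is the least separately concave majorant of the classical lower Fr\'echet bound, and its density is characterized by a four-point identity that takes the place of countermonotonicity. As consequences, we reduce OU distributionally robust optimization for these events, under finitely many marginal constraints, to one linear program, and we obtain the worst-case density in closed form for a range of generalized Pareto marginals. In every higher dimension, we determine exactly which marginals admit a least OU coupling. The answer consists of two explicit conditions and is a shape-constrained counterpart of Dall'Aglio's theorem.
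\end{abstract}

\noindent{\small\textbf{\textit{Keywords---}} orthounimodality, Fr\'echet bound, negative dependence, separate concavity, distributionally robust optimization}

\section{Introduction}

Distributionally robust optimization (DRO) evaluates a risk by its worst value over all distributions that agree with the available information (\citealp{dy}). In a multivariate tail, this information often consists of a fair knowledge of each marginal and only a qualitative belief about the joint law. One such belief is \emph{orthounimodality} (OU), which says that the density does not increase when any coordinate becomes more extreme (\citealp{devroye}). \citet{llz} proposed OU as a shape constraint for extreme event analysis, and reduced the resulting bivariate DRO to a nonlinear program over staircase-shaped sets. In their experiments, every auxiliary constraint concerns either the mass of the tail region or one marginal within it. The dependence inside that region is thus restricted by OU alone.

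This leads to the question that we study: \emph{given the marginals, is there a most negatively dependent OU distribution?} Negative dependence is the dangerous kind for a system that fails as soon as one of its loads exceeds a threshold, because it keeps the individual failures from overlapping. The classical extremal coupling of two risks is concentrated on a decreasing curve, which OU forbids. There is no evident reason why its OU replacement should be the same for different thresholds.

We settle the existence question in every dimension. For two risks a least OU coupling always exists, and we describe both its distribution function and its density (Theorem~\ref{thm:main}). The description turns the corresponding DRO into a linear program that serves all thresholds (Theorem~\ref{thm:lp}). With three or more non-uniform marginals, a least OU coupling exists in precisely two situations, each given by one inequality on the marginals (Theorem~\ref{thm:high}). To our knowledge, this problem has not been considered before.

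We first review related bounds and explain why they do not cover OU (Section~\ref{sec:motivation}). We then present the bivariate solution (Section~\ref{sec:bivariate}) and its use in DRO (Section~\ref{sec:dro}). After that we treat higher dimensions (Section~\ref{sec:high}) and work out examples (Section~\ref{sec:examples}). All proofs are in the Appendix.

\section{Motivation}\label{sec:motivation}

\subsection{Conventional Bounds with Given Marginals}

If $X$ and $Y$ have distribution functions $F$ and $G$, then $P(X\le x,Y\le y)$ is at least the lower Fr\'echet bound
\[
W(x,y)=(F(x)+G(y)-1)_+ .
\]
This is the union bound for $\{X>x\text{ or }Y>y\}$, and the countermonotone coupling attains it at all $(x,y)$. With three or more non-degenerate marginals, \citet{dallaglio} showed that the analogous bound is a distribution function in only two cases. Either the probabilities that the variables exceed their essential infima sum to at most one, or the probabilities that they fall below their essential suprema do. See \citet{pw} for a survey.

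Sharper bounds are known under several kinds of side information, such as prescribed values of the copula (\citealp{tankov,lp}). The result closest in form to ours concerns the constraint $Y\ge X$, under which a least coupling again exists (\citealp{amz,nw}). \citet{nw} characterize it in several equivalent ways, and Theorem~\ref{thm:main} follows that pattern. Their constraint restricts the support. Ours compares the density at different points, and needs a different construction.

\subsection{Challenges under Orthounimodality}

For the stronger notion of block unimodality, the bivariate problem is easy. A block unimodal pair has the form $(U_1Z_1,U_2Z_2)$, with $U_1,U_2$ independent uniform variables that are independent of $(Z_1,Z_2)$ (\citealp{dj}). The marginals determine the laws of $Z_1$ and $Z_2$, so it suffices to couple these countermonotonically. \citet{bj} use such representations to construct dependent variables with given unimodal marginals. OU distributions are instead mixtures of uniform distributions on arbitrary downward-closed sets, and this reduction is unavailable.

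Existing results on monotone densities address other questions. \citet{gkrs} study the existence of bounded and of monotone functions with given marginals, and \citet{yy} describe the extreme points of sets of such functions and their marginals. The reduction of \citet{llz} and the sampling method of \citet{lls} treat one objective at a time, under finitely many constraints. These results do not produce a distribution that is worst for a whole family of events.

\section{Resolution via Separate Concavity}\label{sec:bivariate}

We place the mode at the origin. An OU density is then a probability density $f$ on $(0,\infty)^d$ that is non-increasing in each coordinate. We always use its right-continuous version, which satisfies $f(x)=\lim_{\varepsilon\downarrow0}f(x+\varepsilon\one)$ with $\one=(1,\ldots,1)$. We write $H_f$ for its distribution function.

\begin{definition}[Least OU coupling]
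Let $p_1,\ldots,p_d$ be non-increasing densities on $(0,\infty)$. An \emph{OU coupling} is an OU density with these marginals. An OU coupling $f$ is \emph{least} if $H_f\le H_g$ everywhere for every OU coupling $g$.
\end{definition}

The product of the marginals is always an OU coupling, and a least one is unique if it exists. In this section $d=2$, and the marginals are called $p,q$, with distribution functions $F,G$. They need not be bounded, continuous or compactly supported.

\begin{definition}[Separately concave envelope]
A function on $[0,\infty)^2$ is \emph{separately concave} if it is concave in each variable when the other is fixed. We denote by $L$ the pointwise infimum of all separately concave functions that majorize $W$.
\end{definition}

The function $L$ is itself separately concave. Such envelopes are familiar from repeated games and the calculus of variations (\citealp{ah,mp}). Every OU coupling has a separately concave distribution function, and hence satisfies $H_f\ge L$.

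This argument seems to discard much of the constraint. For instance, the density equal to $2/3$ on $(0,1)^2$ and $1/3$ on $(1,2)^2$ has a separately concave distribution function but is not OU. Nor does the definition of $L$ require it to be a distribution function. Our main result shows that nothing is lost. It also identifies the optimal density through the following property.

\begin{definition}[Corner identity]
A bivariate OU density $f$ satisfies the \emph{corner identity} if
\begin{equation}\label{eq:corner}
f(x,y)=\max\{f(x',y),f(x,y')\}\quad\text{whenever }x\le x',\ y\le y'\text{ and }f(x',y')>0.
\end{equation}
\end{definition}

When the level sets of $f$ are staircases, \eqref{eq:corner} says that their outward corners all lie on the boundary of the support.

\begin{theorem}\label{thm:main}
Any two non-increasing densities on $(0,\infty)$ have a least OU coupling. For an OU coupling $f$, the following are equivalent:
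\begin{description}
\item[(1)] $f$ is least;
\item[(2)] $H_f=L$;
\item[(3)] $f$ satisfies the corner identity.
\end{description}
\end{theorem}

In particular, $L$ is always an absolutely continuous distribution function, and its density is non-increasing in both variables. The proof rests on two lemmas.

\begin{lemma}\label{lem:exist}
Any two non-increasing densities have an OU coupling that satisfies \eqref{eq:corner}.
\end{lemma}

\begin{lemma}\label{lem:verify}
If an OU coupling $f$ satisfies \eqref{eq:corner}, then $H_f=L$.
\end{lemma}

For Lemma~\ref{lem:exist} we study the envelope on a grid. Wherever it lies strictly above $W$, one of its two second differences vanishes. Since these differences commute, the amount of concavity in one variable is a convex function of the other variable there. This is what forces the density to be monotone. Lemma~\ref{lem:verify} is a maximum principle.

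\begin{corollary}\label{cor:sm}
Over all OU couplings of $p$ and $q$,
\[
\max P(X>x\text{ or }Y>y)=1-L(x,y).
\]
The least coupling attains this maximum for all $x,y$, and minimizes $E\phi(X,Y)$ for every bounded continuous supermodular $\phi$. If both variances are finite, it is the unique minimizer of the covariance.
\end{corollary}

Block unimodality requires $f(x,y)-f(x',y)-f(x,y')+f(x',y')\ge0$ for $x\le x'$ and $y\le y'$. By \eqref{eq:corner}, the least OU coupling satisfies the opposite inequality on every rectangle inside its support.

\section{Reduction of OU-DRO to a Linear Program}\label{sec:dro}

In practice the marginals are known only through confidence bounds. Let $0=x_0<x_1<\cdots<x_m$ and $0=y_0<y_1<\cdots<y_n$, and consider
\begin{equation}\label{eq:dro}
\begin{array}{ll}
\sup & P(X>x\text{ or }Y>y)\\
\text{subject to} & a_i\le F(x_i)\le b_i,\quad i=1,\ldots,m\\
& a'_j\le G(y_j)\le b'_j,\quad j=1,\ldots,n\\
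& p(0+)\le u_X,\quad q(0+)\le u_Y\\
& (X,Y)\text{ has an OU density.}
\end{array}
\end{equation}
The marginals are now part of the decision. These are the constraints in the data-driven experiments of \citet{llz}, once the mass of the tail region is fixed and normalized to one.

Set $a_0=a'_0=0$. For an array $V=(V_{ij})$ with $0\le i\le m$ and $0\le j\le n$, consider the linear program
\begin{equation}\label{eq:lp}
\begin{array}{ll}
\min & \sum_{i,j}V_{ij}\\[2pt]
\text{subject to} & V_{ij}\ge(a_i+a'_j-1)_+\\[2pt]
& (V_{ij}-V_{i-1,j})/(x_i-x_{i-1})\text{ is nonnegative and non-increasing in }i\\[2pt]
& (V_{ij}-V_{i,j-1})/(y_j-y_{j-1})\text{ is nonnegative and non-increasing in }j.
\end{array}
\end{equation}
We regard an array as a function on $[0,\infty)^2$ by interpolating bilinearly on each grid cell and setting $V(x,y)=V(x\wedge x_m,y\wedge y_n)$ elsewhere.

\begin{theorem}\label{thm:lp}
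Suppose that \eqref{eq:dro} is feasible. Then \eqref{eq:lp} has a unique solution $V^*$, and for all $x,y\ge0$ the optimal value of \eqref{eq:dro} is $1-V^*(x,y)$.
\end{theorem}

The reduction is exact and uses $(m+1)(n+1)$ variables. It also shows that, for these events, the constants $b_i,b'_j,u_X,u_Y$ matter only for feasibility. The bound therefore needs no density estimate.

\section{Generalization to Higher Dimensions}\label{sec:high}

Let $p_1,\ldots,p_d$ be non-increasing densities with distribution functions $F_i$ and right endpoints $r_i\in(0,\infty]$. In an OU coupling, a coordinate with a uniform marginal is independent of the others (Lemma~\ref{lem:strict} in the Appendix). Such coordinates can be deleted, so Theorem~\ref{thm:main} covers all cases with at most two non-uniform marginals. We assume from now on that $d\ge3$ and that no $p_i$ is uniform.

Two constructions will appear. For the first, let $t_i<r_i$ be the largest $t\ge0$ such that $p_i$ is constant on $(0,t)$, and let $\alpha_i=1-F_i(t_i)>0$. Suppose that
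\begin{equation}\label{eq:I}
t_i>0\text{ for all }i,\qquad\text{and}\qquad \sum_{i=1}^d\alpha_i+\max_i\,t_ip_i(t_i)\le1.\tag{I}
\end{equation}
We then define a density on a box with one arm in each direction:
\begin{equation}\label{eq:arms}
f^{\mathrm I}(x)=
\begin{cases}
(1-\sum_i\alpha_i)/\prod_jt_j & \text{if }x_j<t_j\text{ for all }j,\\
p_i(x_i)/\prod_{j\ne i}t_j & \text{if }x_i\ge t_i\text{ and }x_j<t_j\text{ for all }j\ne i,\\
0&\text{otherwise.}
\end{cases}
\end{equation}

The second construction requires all $r_i$ to be finite, and we rescale so that $r_i=1$. The function
\[
T_i(z)=F_i(z)+(1-z)p_i(z),\qquad 0<z<1,
\]
is non-increasing and integrable, with $T_i(1-)=1$. For $s>1$, let $z_i(s)\in[0,1)$ be the length of the interval $\{z:T_i(z)>s\}$, and write $z(s)=(z_1(s),\ldots,z_d(s))$. The second condition is
\begin{equation}\label{eq:II}
r_i<\infty\text{ for all }i,\qquad\text{and}\qquad\int_1^\infty\left(\frac1{\prod_i(1-z_i(s))}-1\right)ds\le1.\tag{II}
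\end{equation}
The associated density starts from the uniform one and moves mass away from the upper corner of the cube:
\begin{equation}\label{eq:cube}
f^{\mathrm{II}}(x)=1+\int_1^\infty\left(1-\frac{I(x\ge z(s))}{\prod_i(1-z_i(s))}\right)ds,\qquad x\in(0,1)^d.
\end{equation}

\begin{theorem}\label{thm:high}
Let $d\ge3$ and suppose that no marginal is uniform. The following are equivalent:
\begin{description}
\item[(1)] a least OU coupling exists;
\item[(2)] there is an OU coupling all of whose bivariate marginals are least;
\item[(3)] condition \eqref{eq:I} or condition \eqref{eq:II} holds.
\end{description}
The least coupling is $f^{\mathrm I}$ under \eqref{eq:I} and $f^{\mathrm{II}}$ under \eqref{eq:II}.
\end{theorem}

Condition \eqref{eq:I} resembles the first case of Dall'Aglio's theorem. The flat part of $p_i$ replaces the atom at the essential infimum, and the term $\max_it_ip_i(t_i)$ is the extra mass that monotonicity demands in the central box. Both conditions fail if even one marginal is strictly decreasing on $(0,\infty)$. In that case no single OU distribution is worst for all thresholds.

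\section{Examples}\label{sec:examples}

\subsection{Two Generalized Pareto Marginals}

Let both marginals have survival function $\bar F(x)=(1+\xi x)_+^{-1/\xi}$, read as $e^{-x}$ for $\xi=0$. Write $p$ for the density and $r$ for the right endpoint. Unequal scale parameters can be handled by rescaling the axes.

\begin{proposition}\label{prop:gpd}
Let $\xi\ge-1/2$. For $0<x<r$, let $k(x)$ be the unique solution $k\in(0,r)$ of
\[
F(k)-k\,p(k)=\bar F(x),
\]
and let $\tau$ be the fixed point of the function $k$. The least OU coupling is
\[
f(x,y)=\frac{p(M)}{k(M)}\,I\big(\min\{x,y\}<k(M)\big),\qquad M=\max\{x,y,\tau\},
\]
on $(0,r)^2$, and zero elsewhere.
\end{proposition}

For $\xi=-1/2$ this is the uniform distribution on a triangle. For a common threshold $t$, the proposition gives
\[
\max P(X>t\text{ or }Y>t)=
\begin{cases}
1-t^2p(\tau)/\tau, & t\le\tau,\\
2\bar F(t), & t\ge\tau.
\end{cases}
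\]
Thus OU improves on the union bound exactly when $0<t<\tau$. For standard exponential marginals, $(2+\tau)e^{-\tau}=1$, so $\tau\approx1.146$. At the median $t=\log2$, the union bound is $1$, the sharp OU bound is about $0.867$, and independence gives $0.75$. Numerical integration gives a minimal OU correlation of about $-0.495$, compared with $1-\pi^2/6\approx-0.645$ without the shape constraint.

\subsection{Three Step Marginals}

Let $d=3$, and let each marginal equal $1-\varepsilon$ on $(0,1)$ and $\varepsilon$ on $[1,2)$, where $0<\varepsilon<1/2$. Condition \eqref{eq:I} reads $\varepsilon\le1/4$, and condition \eqref{eq:II} reads $\varepsilon\ge3/7$. At $\varepsilon=1/4$ the least coupling is uniform on the unit cube together with its three face neighbors in $(0,2)^3$. At $\varepsilon=3/7$ it is uniform on $(0,2)^3\setminus[1,2)^3$. Strictly between these values there is no least coupling.

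\section{Conclusion}

We determined when OU distributions with given marginals have a least element, and identified that element whenever it exists. For two risks, the whole effect of OU on the lower Fr\'echet bound is to replace it by its separately concave envelope. For three or more non-uniform risks, a common worst case exists only under \eqref{eq:I} or \eqref{eq:II}.

Two problems remain. One is to find the sharp bound at a fixed threshold vector when $d\ge3$ and neither condition holds. The other is to treat bivariate events such as $\{X+Y>t\}$, whose probabilities are not ordered by a pointwise comparison of distribution functions.

\appendix
\section*{Appendix}

Appendix~\ref{app:pre} collects elementary facts on OU densities. Appendix~\ref{app:proofs} proves the results of the paper.

\section{Preliminaries on OU Densities}\label{app:pre}

Integrating an OU density over the box $(0,x)$ gives $f(x)\le1/(x_1\cdots x_d)$. Passing to the right-continuous version changes $f$ at countably many points of each line parallel to $\one$, hence on a null set. For this version, monotonicity gives $f(y)\to f(x)$ whenever $y\to x$ with $y\ge x$. Two functions with this property that agree almost everywhere agree everywhere.

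For a set $J$ of coordinates, let $f_J$ be the function obtained by integrating out the others. By monotone convergence, $f_J$ is a right-continuous OU density. We write $x^{i\to a}$ for the point $x$ with its $i$th coordinate replaced by $a$.

\begin{lemma}\label{lem:strict}
Let $f$ be an OU density, $i\in J$ and $a>x_i$. If $f(x)>f(x^{i\to a})$, then $f_J(x_J)>f_J((x^{i\to a})_J)$. In particular, $f$ does not depend on $x_i$ on any interval where its $i$th marginal is constant.
\end{lemma}

\begin{proof}
Consider $f(y)-f(y^{i\to a})$ for points with $y_J=x_J$. It is nonnegative. By right-continuity, it is positive when the remaining coordinates of $y$ are slightly larger than those of $x$. Integrate over these coordinates, and note that $f_J$ is finite.
\end{proof}

\section{Proofs}\label{app:proofs}

To prove Lemma~\ref{lem:exist}, we first establish its discrete form.

\begin{lemma}\label{lem:discrete}
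Let $\mu_1\ge\cdots\ge\mu_n\ge0$ and $\nu_1\ge\cdots\ge\nu_n\ge0$ each sum to one. There is a nonnegative matrix $c$, non-increasing in both indices, with row sums $\mu_i$ and column sums $\nu_j$, such that
\[
c(i,j)=\max\{c(i',j),c(i,j')\}\quad\text{whenever }i\le i',\ j\le j'\text{ and }c(i',j')>0.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:discrete}]
Let $F_i$ and $G_j$ be the partial sums, with $F_0=G_0=0$. For an array $V$ on $\{0,\ldots,n\}^2$, put
\[
\delta_1V(i,j)=2V(i,j)-V(i-1,j)-V(i+1,j),\qquad 0<i<n,\ 0\le j\le n,
\]
and define $\delta_2V$ in the same way for the second index. Call an array admissible if $\delta_1V\ge0$, $\delta_2V\ge0$ and $V(i,j)\ge(F_i+G_j-1)_+$. The array $F_iG_j$ is admissible, and so is the entrywise infimum $V$ of all admissible arrays. The bounds $(F_i+G_j-1)_+\le V\le F_iG_j$ give
\begin{equation}\label{eq:boundary}
V(i,0)=V(0,j)=0,\qquad V(i,n)=F_i,\qquad V(n,j)=G_j.
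\end{equation}
Define the nonnegative arrays
\[
u=\delta_1V,\qquad v=\delta_2V,\qquad S(i,j)=V(i,j)-F_i-G_j+1.
\]
Then $S(i,n)=S(n,j)=0$ and $u(i,0)=0$.

\emph{Step 1: convexity of $u$.} At every interior node,
\begin{equation}\label{eq:comp}
\min\{u(i,j),v(i,j),S(i,j)\}=0.
\end{equation}
Indeed, if all three were positive, then $V(i,j)\ge u(i,j)/2>0$. Lowering this one entry slightly would preserve admissibility, contrary to minimality.

At interior nodes we also have $\delta_2u=\delta_1v$. If $u(i,j)=0$, then $\delta_2u(i,j)\le0$ because $u\ge0$. If $v(i,j)=0$, then $\delta_1v(i,j)\le0$ because $v\ge0$. Hence, at interior nodes,
\begin{equation}\label{eq:convex}
S(i,j)>0\quad\Longrightarrow\quad\delta_2u(i,j)\le0.
\end{equation}

\emph{Step 2: $S$ is non-increasing.} Fix $0<i<n$ and let $\pi_i=\mu_i-\mu_{i+1}\ge0$, so that $\delta_1S=u-\pi_i$. If $S(i,j)=0$, then $\delta_1S(i,j)\le0$ and so $u(i,j)\le\pi_i$. This includes $j=n$. Also $u(i,0)=0\le\pi_i$. Between two consecutive indices of these kinds, $u(i,\cdot)$ is convex by \eqref{eq:convex}. Therefore $u(i,j)\le\pi_i$ for all $j$.

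It follows that each sequence $S(\cdot,j)$ is convex. It is nonnegative and ends at zero, so it is non-increasing. By symmetry, $S$ is non-increasing in its second index too.

\emph{Step 3: $u(i,\cdot)$ is non-decreasing.} Fix $0<i<n$ and let $j_0$ be the first index with $S(i,j_0)=0$. On $\{0,\ldots,j_0\}$, the sequence $u(i,\cdot)$ is convex, is nonnegative and starts at zero, so it is non-decreasing. For $j\ge j_0$, Step 2 gives $S(i,j)=S(i+1,j)=0$. Thus $u(i,j)=\pi_i-S(i-1,j)$, which is non-decreasing in $j$ by Step 2. By symmetry, $v(\cdot,j)$ is non-decreasing.

\emph{Step 4: the matrix.} For $1\le i,j\le n$, set
\[
c(i,j)=V(i,j)-V(i-1,j)-V(i,j-1)+V(i-1,j-1).
\]
Its row and column sums are correct by \eqref{eq:boundary}. By Step 3,
\begin{align*}
c(i,j)-c(i+1,j)&=u(i,j)-u(i,j-1)\ge0,\\
c(i,j)-c(i,j+1)&=v(i,j)-v(i-1,j)\ge0.
\end{align*}
Since $c(n,n)=S(n-1,n-1)\ge0$, all entries are nonnegative.

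Suppose that $i\le i'$, $j\le j'$ and $c(i',j')>0$, and that $c(i,j)$ exceeds both $c(i',j)$ and $c(i,j')$. There are $k\in[i,i')$ and $l\in[j,j')$ with $c(k,j)>c(k+1,j)$ and $c(i,l)>c(i,l+1)$. Then $u(k,l)\ge u(k,j)>0$ and $v(k,l)\ge v(i,l)>0$. Moreover,
\[
S(k,l)=\sum_{s>k,\ t>l}c(s,t)\ge c(i',j')>0.
\]
This contradicts \eqref{eq:comp}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exist}]
Consider the step function equal to $p(i/N)$ on $[(i-1)/N,i/N)$ for $1\le i\le N^2$, and zero afterwards. It is at most $p$ and converges to $p$ pointwise. Its normalization $p^N$, defined for large $N$, therefore converges to $p$ in $L^1$. Define $q^N$ likewise. Apply Lemma~\ref{lem:discrete} to the cell masses, and spread each entry uniformly over its square. This gives an OU coupling $f^N$ of $p^N$ and $q^N$ that satisfies \eqref{eq:corner}.

Since $f^N(x,y)\le1/(xy)$, we may pass to a subsequence that converges at each rational point $w$, say to $\psi(w)$. Let $f(z)$ be the supremum of $\psi(w)$ over rational $w$ that exceed $z$ strictly in both coordinates. Then $f$ is non-increasing and right-continuous, and for small $\varepsilon>0$,
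\[
f(z)\le\liminf_Nf^N(z)\le\limsup_Nf^N(z)\le f(z-\varepsilon\one).
\]
Thus $f^N\to f$ at all but countably many points of each line parallel to $\one$, and in particular almost everywhere.

Bounded convergence gives convergence in $L^1([\delta,1/\delta]^2)$ for each $\delta\in(0,1)$. The upper limit of the mass of $f^N$ outside this square is at most
\[
F(\delta)+G(\delta)+2-F(1/\delta)-G(1/\delta),
\]
and Fatou's lemma gives the same bound for $f$. Letting $\delta\downarrow0$ shows that $f^N\to f$ in $L^1$. Hence $f$ is an OU coupling of $p$ and $q$.

Finally, take four points as in \eqref{eq:corner} and shift them all by $\varepsilon\one$. For all small $\varepsilon>0$ outside a countable set, $f^N$ converges to $f$ at the four shifted points, and $f(x'+\varepsilon,y'+\varepsilon)>0$. The identity holds at these points for $f^N$ when $N$ is large, and so it holds for $f$. Now let $\varepsilon\downarrow0$ and use right-continuity.
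\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:verify}]
Write $H=H_f$. Since $W\le L\le H\le\min\{F,G\}$,
\[
0\le H(x,y)-L(x,y)\le\min\{F(x),G(y),1-F(x),1-G(y)\}.
\]
Each section of $L$ is concave on $[0,\infty)$ with values in $[0,1]$, and so is $1/\delta$-Lipschitz on $[\delta,\infty)$. Hence $L$ is continuous on $(0,\infty)^2$. If $H\ne L$, the maximizers of $H-L$ therefore form a nonempty compact subset of $(0,\infty)^2$. Choose a maximizer $(a,b)$ for which $a+b$ is largest.

We have $H(a,b)>L(a,b)\ge F(a)+G(b)-1$, which means that $P(X>a,Y>b)>0$. So $f(a',b')>0$ for some $a'>a$ and $b'>b$. By \eqref{eq:corner},
\[
f(x,y)=\max\{A(x),B(y)\}\quad\text{on }(0,a']\times(0,b'],
\]
where $A(x)=f(x,b')$ and $B(y)=f(a',y)$ are non-increasing. By symmetry we may assume that $A(a-)\le B(b-)$.

Let $\varphi(x)=\int_0^bf(x,y)\,dy$ and $\sigma=\int_0^bB(y)\,dy\le p(a')$. Then $\varphi=\sigma$ on $[a,a']$, while for $x<a$,
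\[
\sigma\le\varphi(x)\le\sigma+b\,(A(x)-A(a-)).
\]
Thus $H(\cdot,b)$ has left derivative $\sigma$ at $a$, and is affine with slope $\sigma$ on $[a,a']$.

Since $(a,b)$ is a maximizer, $L(a,b)-L(a-h,b)\le H(a,b)-H(a-h,b)$ for $0<h<a$. The left derivative of $L(\cdot,b)$ at $a$ is therefore at most $\sigma$. By concavity,
\[
L(a',b)-L(a,b)\le\sigma(a'-a)=H(a',b)-H(a,b).
\]
So $(a',b)$ is also a maximizer, which contradicts the choice of $(a,b)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:verify} shows that (3) implies (2). Every OU coupling $g$ has $H_g\ge L$, so (2) implies (1). The coupling of Lemma~\ref{lem:exist} satisfies (3) and is therefore least. Since the least coupling is unique, (1) implies (3).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sm}]
The statement on probabilities is immediate from Theorem~\ref{thm:main}. If two bivariate distribution functions have the same marginals and $H\le H'$, then $\int\phi\,dH\le\int\phi\,dH'$ for every bounded continuous supermodular $\phi$ (\citealp{tchen}). The last statement follows from Hoeffding's formula $\mathrm{Cov}(X,Y)=\iint(H(x,y)-F(x)G(y))\,dx\,dy$ and the continuity of $H$.
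\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lp}]
If $f$ is feasible for \eqref{eq:dro}, then the array $H_f(x_i,y_j)$ is feasible for \eqref{eq:lp}. Infima preserve concavity and monotonicity. So the entrywise infimum $V^*$ of all feasible arrays is feasible, and is the unique solution. Each section of its interpolant is a convex combination of interpolated rows or columns. The interpolant is thus separately concave and non-decreasing. Now $H_f\ge V^*$ at the nodes, and $H_f$ is separately concave and non-decreasing. Hence $H_f\ge V^*$ everywhere, and the value of \eqref{eq:dro} is at most $1-V^*(x,y)$.

For the converse, let $\underline F$ be the least concave non-decreasing function on $[0,\infty)$ with $\underline F(x_i)\ge a_i$ for $0\le i\le m$. Define $\underline G$ likewise. The function $V^*(\cdot,y_j)+1-a'_j$ competes in the definition of $\underline F$, so
\[
V^*(x,y_j)\ge\underline F(x)+a'_j-1\quad\text{for all $x$ and $j$.}
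\]
Then $V^*(x,\cdot)+1-\underline F(x)$ competes in the definition of $\underline G$. Since also $V^*\ge0$, we obtain $V^*(x,y)\ge(\underline F(x)+\underline G(y)-1)_+$.

Take the marginals $F,G$ of any feasible solution, and set
\[
F^N(x)=\min\{F(x),\underline F(x)+x/N\},\qquad G^N(y)=\min\{G(y),\underline G(y)+y/N\}.
\]
These are continuous concave distribution functions on $[0,\infty)$ that vanish at zero. They satisfy $\underline F\le F^N\le F$ and $\underline G\le G^N\le G$. They therefore meet all marginal constraints, including those on the slopes at zero, and their least OU coupling is feasible. The function $V^*(x,y)+(x+y)/N$ is a separately concave majorant of $(F^N(x)+G^N(y)-1)_+$. By Theorem~\ref{thm:main}, it majorizes the distribution function of that coupling. Let $N\to\infty$.
\end{proof}

For Theorem~\ref{thm:high} we need a lemma on the second construction. It uses a reflected form of the transform $F(z)-zp(z)$ that inverts Khintchine's representation of a monotone density (\citealp{dj}). For a function $g$ on $(0,1)^d$, put
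\[
Tg(z)=\int_{(0,1)^d}g(x\wedge z)\,dx,
\]
where the minimum is coordinatewise. For $d=1$ this gives $Tp_i=T_i$.

\begin{lemma}\label{lem:cube}
Suppose that all $r_i=1$.
\begin{description}
\item[(1)] If \eqref{eq:II} holds, then $f^{\mathrm{II}}$ is the least OU coupling.
\item[(2)] If some OU coupling $f$ has $Tf(z)=\max_iT_i(z_i)$ for all $z\in(0,1)^d$, then \eqref{eq:II} holds.
\end{description}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:cube}]
For $x\in(0,1)^d$, let $\rho_x$ be the measure on the box $(0,x)$ with density $\prod_i(1-x_i)(1-w_i)^{-2}$ at $w$. The image of $\rho_x(dw)\,dy$, with $y\in(0,1)^d$, under $(w,y)\mapsto w\wedge y$ is Lebesgue measure on $(0,x)$. It suffices to check this for $d=1$, where the mass of $\{w\wedge y>t\}$ for $0\le t<x$ is
\[
(1-x)\Big(\frac1{1-x}-\frac1{1-t}\Big)(1-t)=x-t.
\]
Consequently, for $g$ nonnegative or bounded,
\begin{equation}\label{eq:invert}
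\int_{(0,x)}g=\int Tg\,d\rho_x.
\end{equation}
Define $K(x)=\int\max_iT_i(w_i)\,\rho_x(dw)$. For an OU coupling $g$, truncating all coordinates gives at least the value obtained by truncating the $i$th alone. So $Tg(w)\ge T_i(w_i)$ for every $i$, and $H_g\ge K$ on $(0,1)^d$.

For $z\in[0,1)^d$, let $e_z(x)=1-I(x\ge z)/\prod_i(1-z_i)$. Then
\[
Te_z(w)=1-I(w\ge z),\qquad\|e_z\|_1=2\Big(1-\prod_i(1-z_i)\Big)\le2\sum_iz_i.
\]
Since $\int_1^\infty z_i(s)\,ds=\int_0^1(T_i-1)<\infty$, the integral in \eqref{eq:cube} converges absolutely in $L^1$, whether or not the inequality in \eqref{eq:II} holds. The relation $w\ge z(s)$ fails exactly when $\max_iT_i(w_i)>s$. By \eqref{eq:invert} and Fubini's theorem,
\begin{equation}\label{eq:K}
\int_{(0,x)}f^{\mathrm{II}}=\int\Big(1+\int_1^\infty I\big(\max_iT_i(w_i)>s\big)ds\Big)\rho_x(dw)=K(x).
\end{equation}
The $i$th marginal of $e_z$ is the univariate function $e_{z_i}$. So the case $d=1$ of \eqref{eq:K} and \eqref{eq:invert} shows that the $i$th marginal of $f^{\mathrm{II}}$ is $p_i$.

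For fixed $x$, the integrand in \eqref{eq:cube} is at most $I(s<\max_iT_i(x_i))$. Thus $f^{\mathrm{II}}$ is defined everywhere, with values in $[-\infty,\infty)$, and it is non-increasing. By monotone convergence, its limit as $x\uparrow\one$ is one minus the integral in \eqref{eq:II}. Hence $f^{\mathrm{II}}\ge0$ almost everywhere if and only if \eqref{eq:II} holds.

Under \eqref{eq:II}, $f^{\mathrm{II}}$ is therefore an OU coupling whose distribution function equals $K$ on $(0,1)^d$. This proves (1). Under the hypothesis of (2), we have $H_f=K$ by \eqref{eq:invert}. Then \eqref{eq:K} gives $f^{\mathrm{II}}=f\ge0$ almost everywhere, and \eqref{eq:II} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:high}]
\emph{(3) implies (1).} Lemma~\ref{lem:cube} covers \eqref{eq:II}, so assume \eqref{eq:I}. Its inequality says that the value of $f^{\mathrm I}$ on the central box is at least its values on the arms, so $f^{\mathrm I}$ is OU. Its $i$th marginal equals $p_i$ on $[t_i,\infty)$, and is constant on $(0,t_i)$ with mass $1-\alpha_i$. It is therefore $p_i$.

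For any OU coupling $g$, the function $H_g$ is concave in each coordinate and vanishes when a coordinate is zero. Together with the union bound, this gives
\[
H_g(x)\ge H_g(x\vee t)\prod_i\min\{1,x_i/t_i\}\ge\Big(1-\sum_i\big(1-F_i(x_i\vee t_i)\big)\Big)\prod_i\min\{1,x_i/t_i\}.
\]
For $g=f^{\mathrm I}$, the first inequality is an equality because $f^{\mathrm I}$ does not depend on $x_i\in(0,t_i)$. The second is an equality because the events $\{X_i>t_i\}$ are disjoint. So $f^{\mathrm I}$ is least.

\medskip
\emph{(1) implies (2).} Fix $i\ne j$. Multiply the least coupling of $p_i$ and $p_j$ by the remaining marginals to obtain an OU coupling $g$. If $f$ is least, then $H_f\le H_g$. Sending the other coordinates to infinity shows that $f_{ij}$ is least.

\medskip
\emph{(2) implies (3).} Let $f$ be as in (2). By Theorem~\ref{thm:main}, each $f_{ij}$ satisfies the corner identity. Lemma~\ref{lem:strict} transfers this to $f$:
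\begin{equation}\label{eq:lift}
f(x)=\max\{f(x^{i\to a}),f(x^{j\to b})\}\quad\text{if }x_i\le a,\ x_j\le b\text{ and }f_{ij}(a,b)>0.
\end{equation}
Indeed, if $f(x)$ exceeded both terms, the same two strict inequalities would hold for $f_{ij}$.

Call $(i,a)$ a \emph{level} if $0<a<r_i$. Call two levels $(i,a)$ and $(j,b)$ with $i\ne j$ \emph{exclusive} if $f_{ij}(a,b)=0$. By monotonicity, $f$ then vanishes wherever $x_i\ge a$ and $x_j\ge b$.

\medskip
\emph{Case 1: some two levels are exclusive.} We first prove the following claim. If $(i,a)$ and $(j,b)$ are exclusive, $k\notin\{i,j\}$ and $t_k<c<r_k$, then $(k,c)$ is exclusive with both.

Suppose that it is exclusive with neither. Since $p_k$ is not constant on $(0,c)$, there is a point $x$ with $x_k<c$ and $f(x)>f(x^{k\to c})$. If $x_i<a$, then \eqref{eq:lift} for the coordinates $i,k$ gives $f(x^{i\to a})=f(x)$. Replacing $x$ by $x^{i\to a}$ thus preserves the inequality $f(x)>f(x^{k\to c})$, whose right side can only decrease. We may therefore assume that $x_i\ge a$ and, in the same way, that $x_j\ge b$. But then $f(x)=0$, a contradiction.

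So $(k,c)$ is exclusive with one of the two levels, say $(i,a)$. Since $p_i(a)>0$, there is a point $x$ with $x_i=a$ and $f(x)>0$. It must have $x_j<b$ and $x_k<c$, and it satisfies $f(x^{j\to b})=f(x^{k\to c})=0$. By \eqref{eq:lift} for the coordinates $j,k$, we get $f_{jk}(b,c)=0$. This proves the claim.

Now suppose that the coordinates $1,2$ carry exclusive levels. Take a pair $\{k,l\}\ne\{1,2\}$, labeled so that $k\notin\{1,2\}$, and choose $i\in\{1,2\}\setminus\{l\}$. By the claim, each $(k,c)$ with $t_k<c<r_k$ is exclusive with a level of coordinate $i$. Applying the claim to these two levels shows that $(k,c)$ is exclusive with each $(l,c')$, $t_l<c'<r_l$. Starting again from the coordinates $1,3$ gives the same conclusion for the pair $\{1,2\}$.

The events $\{X_i>t_i\}$ are therefore pairwise disjoint almost surely. Each has positive probability, so none has probability one, and all $t_i>0$. By Lemma~\ref{lem:strict}, $f$ does not depend on $x_i\in(0,t_i)$. It is thus constant on the central box, and a function of $x_i$ alone on the $i$th arm. The marginals then force $f$ to be given by \eqref{eq:arms}, and its monotonicity yields \eqref{eq:I}.

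\medskip
\emph{Case 2: no two levels are exclusive.} For all $i\ne j$ we then have
\[
f_{ij}(u,v)=\max\{f_{ij}(a,v),f_{ij}(u,b)\},\qquad u\le a<r_i,\quad v\le b<r_j.
\]
If $r_i=\infty$, let $a\to\infty$ and use $f_{ij}(a,v)\le1/(av)$. This gives $f_{ij}(u,v)=f_{ij}(u,b)$, so that $p_j$ is uniform, contrary to assumption. Hence all $r_i$ are finite, and we rescale them to one. Letting $a,b\uparrow1$ gives $f_{ij}(u,v)=\max\{A(u),B(v)\}$ on $(0,1)^2$, for non-increasing functions $A,B$ that depend on the pair.

Fix $z\in(0,1)^d$. If $A(z_i)\ge B(z_j)$, then $f_{ij}(u\wedge z_i,v\wedge z_j)=f_{ij}(u\wedge z_i,v)$, and so $Tf_{ij}(z_i,z_j)=T_i(z_i)$. Otherwise $Tf_{ij}(z_i,z_j)=T_j(z_j)$. Since $Tf_{ij}(z_i,z_j)$ is at least both of these numbers, it equals their maximum.

Choose $i$ to maximize $T_i(z_i)$. Let $R_j$ be the map that replaces $x_j$ by $x_j\wedge z_j$. For each $j\ne i$,
\[
\int_{(0,1)^d}\big(f(R_jR_ix)-f(R_ix)\big)\,dx=Tf_{ij}(z_i,z_j)-T_i(z_i)=0.
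\]
The integrand is nonnegative and right-continuous, so it vanishes at every $x\in(0,1)^d$. The maps $R_j$ commute, so applying this identity for each $j\ne i$ in turn gives $f(x\wedge z)=f(R_ix)$. Hence $Tf(z)=T_i(z_i)=\max_jT_j(z_j)$. Lemma~\ref{lem:cube} now yields \eqref{eq:II}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gpd}]
On $(0,r)$ we have $p=\bar F^{1+\xi}$ and $-p'(w)=(1+\xi)\bar F(w)/(1+\xi w)^2>0$. The function
\[
\Gamma(w)=F(w)-wp(w)=\int_0^ws|p'(s)|\,ds
\]
increases strictly from $0$ to $1$. So $k=\Gamma^{-1}\circ\bar F$ is a smooth decreasing bijection of $(0,r)$, with a unique fixed point $\tau$. By Theorem~\ref{thm:main}, it suffices to check the marginals, monotonicity and the corner identity.

\emph{Marginals.} For $\tau\le x<r$, the section $f(x,\cdot)$ equals $p(x)/k(x)$ on $(0,k(x))$ and vanishes elsewhere, so it integrates to $p(x)$. For $x<\tau$, the substitution $w=k(y)$ satisfies $w|p'(w)|\,dw=-p(y)\,dy$ and gives
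\[
\int f(x,y)\,dy=p(\tau)+\int_\tau^{k^{-1}(x)}\frac{p(y)}{k(y)}\,dy=p(\tau)+\int_x^\tau|p'(w)|\,dw=p(x).
\]
The other marginal follows by symmetry.

\emph{Monotonicity.} The set $\{f>0\}$ is downward closed, and $p(M)/k(M)=\Gamma(w)^{1+\xi}/w$ with $w=k(M)\le\tau$. We need this ratio to be non-decreasing in $w\in(0,\tau]$. By differentiation, this amounts to
\[
Q(w):=\frac{\Gamma(w)}{w^2|p'(w)|}=\int_0^1s\,\frac{|p'(sw)|}{|p'(w)|}\,ds\le1+\xi.
\]
The logarithmic derivative of $|p'(sw)|/|p'(w)|$ in $w$ is
\[
\frac{(1+2\xi)(1-s)}{(1+\xi w)(1+\xi sw)}\ge0,
\]
so it is enough to consider $w=\tau$. Since $\Gamma(\tau)=\bar F(\tau)$, we have $Q(\tau)=(1+\xi\tau)^2/((1+\xi)\tau^2)$. The required inequality thus becomes $\tau\ge1$. This is equivalent to $\Gamma(1)\le\bar F(1)$, and hence to $1/p(1)\le3+2\xi$. Now
\[
\frac1{p(1)}=(1+\xi)^{1+1/\xi}=e\cdot\exp\int_0^1\log(1+s\xi)\,ds
\]
is a multiple of a geometric mean of positive affine functions, so it is concave in $\xi>-1$. It tends to $1$ as $\xi\downarrow-1$ and equals $2$ at $\xi=-1/2$. The line $3+2\xi$ takes the same two values. By concavity, $1/p(1)\le3+2\xi$ for all $\xi\ge-1/2$.

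\emph{Corner identity.} If $f(x',y')>0$, then $\min\{x',y'\}<\tau$, say $y'<\tau$. For $x\le x'$ and $y\le y'$, the points $(x,y)$ and $(x,y')$ both lie in $\{f>0\}$ and have the same value of $M$. Hence $f(x,y)=f(x,y')$. Since also $f(x',y)\le f(x,y)$, the identity \eqref{eq:corner} holds.
\end{proof}

\end{document}
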